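# EXACT CONVEX RECOVERY FROM THE STFT MAGNITUDE WITH A BOUNDED NUMBER OF SECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard convex method for recovering a signal of length $N$ from its Short-Time Fourier Transform (STFT) magnitude is a semidefinite relaxation. Jaganathan, Eldar and Hassibi proved it exact for nowhere-vanishing signals at hop $L=1$, and conjectured that it succeeds whenever the window length satisfies $2L\le W\le N/2$. For Gaussian signals and the rectangular window, we prove this conjecture with 2 replaced by a large absolute constant. The failure probability is exponentially small in $N$, no sample is assumed known, and the number of short-time sections may stay bounded as $N$ grows. For the same window, we also examine the ratio 2 itself. After $L-1$ linear constraints computed from the data are added, the relaxation recovers almost every signal when $2L<W\le N/2$. If instead the first $\lfloor L/2\rfloor+1$ samples are given and $W/\log N\to\infty$, it recovers Gaussian signals with high probability at every fixed ratio $W/L>8/5$.

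*Index Terms*— STFT phase retrieval, semidefinite relaxation, random trigonometric polynomials.

## 1. INTRODUCTION

Phase retrieval asks for a signal given the magnitude of its Fourier transform. In one dimension a single magnitude does not determine the signal, so speech processing [3] and ptychography [4] record the magnitudes of several overlapping sections. In both fields the hop between sections is a fixed fraction of the window length.

Jaganathan, Eldar and Hassibi [1] showed that any overlap identifies almost all signals. They also analyzed the semidefinite relaxation of [5], an instance of PhaseLift [6], and proved it exact for $L=1$. Their simulations used Gaussian signals and a rectangular window. These suggested success for $2L\le W\le N/2$, even with only six sections, and a sharp transition at $W=2L$. The success claim became Conjecture IV.1 of [2], which also allows fewer frequencies per section than we use. It is proved there when the first $\lfloor L/2\rfloor+1$ samples are known. With six sections, this is an eighth of the signal.

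Closed-form inversion is available for $L=1$ [7], and for larger hops under band-limitation assumptions [8]. Outside the STFT model, the relaxation is exact with $O(\log^2N)$ random masks [9], with two masks that differ in one sample [10], and with the three spectra of two segments and their concatenation [11]. We know of no earlier guarantee for the STFT relaxation with a bounded number of sections and no known samples.

We make two contributions, for noiseless measurements of real or complex signals.

(i) *The conjecture up to a constant.* For Gaussian signals, the rectangular window and $CL\le W\le N/2$, the relaxation is exact with probability at least $1-e^{-cN}$ (Theorem 4.1). A similar bound holds for nowhere-vanishing windows that are constant on their first $CL$ or more samples. The reason is that two strongly overlapping sections already force the solution to have rank one on their union (Theorem 3.1). Our constant $C$ is large, and we do not reach $C=2$ for the unmodified program.

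(ii) *The role of half overlap, for the rectangular window.* With $L-1$ extra constraints computed from the data, the program recovers almost every signal when $W>2L$, and also in the six-section case (Theorem 5.1). With the known samples assumed in [2], there is no transition at $W=2L$ for Gaussian signals and wide windows: any fixed overlap fraction above $3/8$ suffices (Theorem 5.2).

Section 2 sets up the program. Section 3 treats two sections, Section 4 the whole signal, and Section 5 half overlap.

## 2. PROBLEM SETUP

Let $\mathbf x$ be a signal of length $N$, let $\mathbf w$ be supported on $[0,W-1]$, and assume $L<W\le N/2$ throughout. Put

$$u_m(\omega)=\sum_{n=0}^{N-1}x[n]\,w[mL-n]\,e^{jn\omega}.$$

The STFT is $Y_w[m,k]=u_m(-2\pi k/N)$ for $0\le k<N$. *Section $m$* is the index set $[mL-W+1,mL]\cap[0,N-1]$. As in [2], all $M=\lceil (N+W-1)/L\rceil$ nonempty sections are measured. The relaxation is

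$$\begin{aligned}&\text{minimize}&&\operatorname{trace}(\mathbf X)\\&\text{subject to}&&\sum_{n,n'}X[n,n']\,w[mL-n]\,\overline{w[mL-n']}\,e^{-j2\pi k(n-n')/N}=|Y_w[m,k]|^2\ \ \text{for all }m,k,\\&&&\mathbf X\succeq0.\end{aligned}\tag{R}$$

We allow complex Hermitian $\mathbf X$. For real signals, restricting to real matrices only shrinks the feasible set.

Write a feasible matrix as $X[n,n']=\langle v[n],v[n']\rangle$, with the inner product linear in its first argument. If $p$ is a trigonometric polynomial formed linearly from the samples $x[n]$, the capital letter $P$ denotes the same expression in the vectors $v[n]$. Define

$$\Delta(P_1,P_2)=\langle P_1,P_2\rangle-p_1\overline{p_2},\qquad \Delta(P)=\Delta(P,P).$$

At each $\omega$ this is a Hermitian form. A nonzero trigonometric polynomial of degree less than $d$ has fewer than $2d$ zeros on the circle. Since $N\ge2W$, the constraints of (R) therefore say that $\Delta(U_m)=0$ identically for every $m$.

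We use the following terms.

- $\mathbf X$ is *exact* on a set of indices if $v[n]=x[n]r$ on that set, for one unit vector $r$.
- $\mathbf x$ is *Gaussian* if its samples are i.i.d. standard real, or i.i.d. standard circular complex, Gaussian variables.
- $\mathbf x$ or $\mathbf w$ is *nowhere-vanishing* if none of its $N$ or $W$ samples is zero.
- The *rectangular* window has all $W$ samples equal to 1.

## 3. UNIQUE RECOVERY FROM TWO SECTIONS

For integers $1\le d<\ell$, consider the three blocks

$$a=\sum_{n=0}^{d-1}x[n]e^{jn\omega},\qquad s=\sum_{n=d}^{\ell-1}x[n]e^{jn\omega},\qquad b=\sum_{n=\ell}^{\ell+d-1}x[n]e^{jn\omega}.$$

We call $u_-=a+s$ and $u_+=s+b$ a *shifted pair*. We also allow the first block to be absent, so that $a=0$ and $A=0$, and then speak of a *nested pair*. In both cases put $g=u_+-u_-=b-a$.

The argument rests on the triangle inequality. Where $u_-$ and $u_+$ point in opposite directions, $\|G\|\le|u_-|+|u_+|=|g|$. Where they point in the same direction, $\|G\|\ge|g|$. Because $G$ involves few samples, $\Delta(G)$ cannot meet many such sign conditions without vanishing (Lemma 3.1). A Gaussian signal imposes enough of them (Lemma 3.2).

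**Theorem 3.1.** *There are absolute constants $C_0\ge2$ and $c_0>0$ with the following property. Consider a shifted or nested pair with $\ell\ge C_0d$ and Gaussian samples. With probability at least $1-e^{-c_0d^2/\ell}$, every $\mathbf X\succeq0$ satisfying $\Delta(U_-)=\Delta(U_+)=0$ is exact on the union of the two sections.*

*Proof.* Associate with each block the polynomial in $z=e^{j\omega}$ obtained by shifting it to start at index 0. Call $\mathbf x$ *generic* if it is nowhere-vanishing, these polynomials are pairwise coprime, and $|a|\not\equiv|b|$. Almost every real or complex signal is generic.

Call $\omega$ a *crossing* if

$$u_-(\omega)+\lambda g(\omega)=0\quad\text{for some real }\lambda.$$

The crossing is *inner* if $0<\lambda<1$ and *outer* if $\lambda>1$. For $i\in\{0,1,2\}$ let $\zeta_i=e^{j2\pi i/3}$, and say that $\omega$ has *class $i$* if $|e^{j\ell\omega}-\zeta_i|\le1/4$. An arc is *rich* if it contains an inner and an outer crossing of each class.

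Lemma 3.2 provides $18d$ disjoint rich arcs with the stated probability, and Lemma 3.1 then gives exactness. □

**Lemma 3.1.** *Suppose $\mathbf x$ is generic and has $18d$ disjoint rich arcs. Then every $\mathbf X\succeq0$ with $\Delta(U_-)=\Delta(U_+)=0$ is exact on the union of the two sections.*

*Proof.* **Step 1: $f=\Delta(G)$ vanishes.** The two constraints give $2\operatorname{Re}\Delta(G,U_-)=-f$. At a crossing, therefore,

$$0\le\|U_-+\lambda G\|^2=\Delta(U_-+\lambda G)=\lambda(\lambda-1)f.\tag{1}$$

Thus $f\le0$ at inner crossings and $f\ge0$ at outer crossings.

We have $f=\alpha+\operatorname{Re}(\beta e^{j\ell\omega})$, where

$$\alpha=\Delta(A)+\Delta(B),\qquad\beta=-2e^{-j\ell\omega}\Delta(B,A)$$

have degree less than $d$. Put $f_i=\alpha+\operatorname{Re}(\beta\zeta_i)$. Then $\beta=\frac23\sum_if_i\overline{\zeta_i}$, so at every point of class $i$,

$$|f-f_i|\le\tfrac14|\beta|\le\tfrac12\max_{i'}|f_{i'}|.\tag{2}$$

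Suppose the $f_i$ are not all identically zero. Consider the nine real trigonometric polynomials $f_i$ and $f_i\pm f_{i'}$ with $i<i'$. Those that are not identically zero have fewer than $18d$ zeros in total, so some rich arc contains none of these zeros.

On that arc the ordering of $|f_0|,|f_1|,|f_2|$ is constant. Hence one fixed $f_i$ has the largest modulus throughout the arc, and it has a constant nonzero sign. By (2), $f$ has this strict sign at both an inner and an outer crossing, contradicting (1). Therefore $\alpha=\beta=0$, that is,

$$\Delta(A)+\Delta(B)=0,\qquad\Delta(B,A)=0.\tag{3}$$

**Step 2: the outer blocks separate.** Let $q=\Delta(B,S)-\Delta(S,A)$, which has only positive frequencies. Subtracting the two constraints gives

$$2\operatorname{Re}q=\Delta(A)-\Delta(B).\tag{4}$$

So the frequencies of $q$ lie in $[1,d-1]$.

Since $f=0$, equation (1) shows that $U_-+\lambda G=0$ at every crossing. By (3), at such a point

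$$\Delta(A+B,U_-)=-\lambda\Delta(A+B,B-A)=\lambda\big(\Delta(A)-\Delta(B)\big),$$

which is real. On the other hand, expanding $U_-=A+S$ and using (3) shows that the left side has imaginary part $\operatorname{Im}q$.

Thus $\operatorname{Im}q$ has at least $18d$ zeros and vanishes identically. As $q$ has only positive frequencies, $q=0$. With (3) and (4), we obtain

$$\Delta(A)=\Delta(B)=\Delta(B,A)=0,\qquad\Delta(B,S)=\Delta(S,A).\tag{5}$$

**Step 3: rank one.** For a nested pair, (5) and the first constraint give $\Delta(S)=\Delta(B)=\Delta(B,S)=0$, and Lemma 3.3 applies.

For a shifted pair, Lemma 3.3 gives $A=ar$ and $B=br$ for a unit vector $r$. Write $S=(s+\gamma)r+H$ with $H\perp r$. The last identity in (5) reads $b\bar\gamma=\gamma\bar a$, so $|\gamma|^2(|a|^2-|b|^2)=0$. Genericity forces $\gamma=0$. Finally, $\|H\|^2=\Delta(U_-)=0$. □

**Lemma 3.2.** *There are absolute constants $C_0,c_0>0$ such that, if $\ell\ge C_0d$, a Gaussian signal has $18d$ disjoint rich arcs with probability at least $1-e^{-c_0d^2/\ell}$.*

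*Proof.* Set

$$K=(\ell/d)^{1/12},\qquad J=\lceil K^{11}\rceil,\qquad\kappa=1/400,\qquad\eta=\kappa/100.$$

We assume that $K$ exceeds a sufficiently large absolute constant. All implied constants are absolute. Use the variable $t=\ell\omega$, and put

$$Z(t)=\frac{u_-(t/\ell)}{\sqrt\ell},\qquad Z_a(t)=\frac{a(t/\ell)}{\sqrt\ell},\qquad\Gamma(t)=\frac{g(t/\ell)}{\sqrt d}.$$

Crossings are the zeros of $Z+\lambda K^{-6}\Gamma$.

Inside $[\pi\ell/4,3\pi\ell/4]$, choose $Q=\lfloor\ell/(5J)\rfloor\ge dK/6$ disjoint closed intervals of length $2\pi(J+1)$. In each interval and for each class $i$, fix $J$ consecutive points $t_k\equiv2\pi i/3\pmod{2\pi}$ at distance at least 1 from the endpoints.

Call $t_k$ *admissible* if

$$\kappa\le|\Gamma(t_k)|\le K,\qquad|Z_a(t_k)|+|Z_a'(t_k)|\le1.$$

This depends only on the blocks $a$ and $b$. For $\lambda_0\in\{1/2,3/2\}$, call an admissible point a *$\lambda_0$-hit* if

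$$\Big|Z'(t_k)-j\frac{\Gamma(t_k)}{|\Gamma(t_k)|}\Big|\le\frac12\tag{6}$$

and the affine map

$$F(\tau,\lambda)=Z(t_k)+\tau Z'(t_k)+\lambda K^{-6}\Gamma(t_k)$$

has a real zero $(\tau_*,\lambda_*)$ with $|\tau_*|\le K^{-4}$ and $|\lambda_*-\lambda_0|\le1/8$.

Call an interval *stable* if $|Z''|,|\Gamma'|\le K$ on it and it contains a hit for each class and each $\lambda_0$.

**Step 1: a stable interval is rich, even after a perturbation.** Let $\tilde{\mathbf x}$ be any signal with $|\tilde u_\pm-u_\pm|\le\eta\sqrt d$ on the corresponding arc, and take a hit $t_k$.

By (6), $F$ is a bijection from $\mathbb R^2$ to $\mathbb C$. Taking the component of $F$ perpendicular to $\Gamma(t_k)$ gives $|\tau-\tau_*|\le2|F|$. Since $|Z'(t_k)|\le3/2$, it follows that $\kappa K^{-6}|\lambda-\lambda_*|\le4|F|$. Hence the region $|F|\le\kappa K^{-6}/16$ lies within

$$|\tau|\le2K^{-4},\qquad|\lambda-\lambda_0|\le3/8.\tag{7}$$

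Let $\tilde F(\tau,\lambda)$ be the value of $\ell^{-1/2}\big((1-\lambda)\tilde u_-+\lambda\tilde u_+\big)$ at $\omega=(t_k+\tau)/\ell$. On this region, Taylor's theorem gives

$$|F-\tilde F|\le2K^{-7}+4K^{-9}+3\eta K^{-6}\le\kappa K^{-6}/16.$$

In the coordinate $\xi=F(\tau,\lambda)$, the map $F-\tilde F$ thus sends a closed disc into itself. By Brouwer's theorem it has a fixed point, which is a zero of $\tilde F$. By (7), this is a crossing of $\tilde{\mathbf x}$ with the same class as $t_k$. It is inner if $\lambda_0=1/2$ and outer if $\lambda_0=3/2$. So the arc is rich for $\tilde{\mathbf x}$.

**Step 2: each interval is stable with probability at least $0.9$.** We use the elementary bound

$$\sup_I|h|\le|I|^{-1}\int_I|h|+\int_I|h'|.\tag{8}$$

The values of $Z'',Z''',\Gamma',\Gamma''$ are Gaussian with bounded variance. By (8), the suprema of $|Z''|$ and $|\Gamma'|$ on a unit interval have bounded twelfth moments. The required derivative bounds therefore fail with probability $O(JK^{-12})=O(1/K)$.

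We have $1\le\mathbb E|\Gamma(t)|^2\le2$. In particular, the real or the imaginary part of $\Gamma(t)$ has variance at least $1/2$, so $\mathbb P(|\Gamma(t)|<\kappa)\le2\kappa$. The variables $Z_a(t)$ and $Z_a'(t)$ have variance at most $K^{-12}$. Each point is thus inadmissible with probability at most $3\kappa$. By Markov's inequality, except with probability $18\kappa$, every class has at least $J/2$ admissible points. Condition on blocks $a,b$ for which this holds.

The remaining randomness at $t$ is the Gaussian vector

$$\Xi(t)=\big(Z(t)-Z_a(t),\ Z'(t)-Z_a'(t)\big)\in\mathbb C^2\cong\mathbb R^4,$$

which is independent of $a,b$. The covariances between $\Xi(t)$ and $\Xi(t')$ are fixed linear combinations of the real and imaginary parts of

$$\frac1\ell\sum_{n=d}^{\ell-1}\Big(\frac n\ell\Big)^pe^{jn\theta},\qquad p=0,1,2,\qquad\theta=\frac{t\pm t'}\ell.$$

The plus sign occurs only for real signals, and then $\theta\in[\pi/2,3\pi/2]$. At $\theta=0$ the sum equals $1/(p+1)+O(K^{-12})$. Otherwise, summation by parts bounds it by $1/(\ell|\sin(\theta/2)|)$. Two facts follow.

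- The covariance of $\Xi(t)$ is within $O(K^{-12})$ of that of a circular Gaussian vector with the nonsingular covariance $\begin{pmatrix}1&-j/2\\ j/2&1/3\end{pmatrix}$.
- For $k\ne k'$ in one class, any real linear functionals of $\Xi(t_k)$ and $\Xi(t_{k'})$ have correlation $O(1/|k-k'|)$.

Fix a class and $\lambda_0$, and let $t_k$ be admissible. For each value of $Z'(t_k)$ in the disc (6), the values of $Z(t_k)$ that give a hit fill a parallelogram of area at least $\kappa K^{-10}/4$. The corresponding values of $\Xi(t_k)$ have norm at most 4, where the density is bounded below. So $t_k$ is a hit with conditional probability $p_k\ge c_1K^{-10}$, for an absolute constant $c_1>0$.

For two jointly Gaussian vectors, the correlation between square-integrable functions of them is at most the largest correlation between their linear functionals [14]. The number $\mathcal N$ of hits therefore satisfies

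$$\operatorname{Var}\mathcal N=O\Big(\sum_{k,k'}\frac{\sqrt{p_kp_{k'}}}{1+|k-k'|}\Big)=O(\log J)\,\mathbb E\mathcal N,\qquad\mathbb E\mathcal N\ge c_1K/2.$$

Chebyshev's inequality gives $\mathbb P(\mathcal N=0)=O(K^{-1}\log K)$. There are six choices of class and $\lambda_0$. Altogether, the interval is unstable with probability at most $18\kappa+O(K^{-1}\log K)\le0.1$.

**Step 3: concentration.** Let $\mathcal G$ be the set of signals with at least $0.8Q$ stable intervals. By Markov's inequality, $\mathbb P(\mathcal G)\ge1/2$. For any set of Gaussian measure at least $1/2$, the $\varrho$-neighborhood has measure at least $1-e^{-\varrho^2/2}$ [15]. Take

$$\varrho^2=\frac{\eta^2d^2}{20\pi\ell},$$

and suppose $\|\tilde{\mathbf x}-\mathbf x\|\le\varrho$ with $\mathbf x\in\mathcal G$.

Each difference $p=\tilde u_\pm-u_\pm$ has frequencies in $[0,2\ell)$, and each of our arcs has length at least $1/\ell$. Applying (8) to $|p|^2$ and then Parseval's identity gives

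$$\sum_{\text{arcs}}\sup|p|^2\le\int_0^{2\pi}\big(\ell|p|^2+2|p||p'|\big)\,d\omega\le10\pi\ell\varrho^2=\eta^2d^2/2.$$

So there are at most $d$ arcs on which either difference exceeds $\eta\sqrt d$. By Step 1, $\tilde{\mathbf x}$ has at least $0.8Q-d\ge18d$ disjoint rich arcs. This proves the lemma with $c_0=\eta^2/(40\pi)$. □

The last lemma is the known uniqueness from autocorrelations and cross-correlations [11, 12]. We include its short proof.

**Lemma 3.3.** *Let $p_1,p_2$ be two nowhere-vanishing blocks whose associated polynomials are coprime. If $\Delta(P_1)=\Delta(P_2)=\Delta(P_1,P_2)=0$, then $\mathbf X$ is exact on the union of the blocks.*

*Proof.* Expanding the norm gives $\|p_2P_1-p_1P_2\|^2=0$. Shift both blocks to start at 0. By coprimality, $p_1$ divides every coordinate of $P_1$. Since $\deg P_1\le\deg p_1$, we get $P_1=p_1r$ for a constant vector $r$, and then $P_2=p_2r$. Finally, $\Delta(P_1)=0$ gives $\|r\|=1$. □

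Limits on the number of sign changes have been used in phase retrieval for a different purpose, namely to recover the signs of a real Fourier transform [13].

## 4. RECOVERY ALGORITHM

The algorithm of [1, 5] solves (R) and factors the solution. It returns $\mathbf x$ up to a global phase whenever $\mathbf x\mathbf x^*$ is the only feasible matrix.

**Theorem 4.1.** *There are absolute constants $C,c>0$ such that, for Gaussian $\mathbf x$, the matrix $\mathbf x\mathbf x^*$ is the only feasible point of (R)*

1. *with probability at least $1-e^{-cN}$, if $\mathbf w$ is rectangular and $CL\le W\le N/2$;*
2. *with probability at least $1-e^{-cW_0}$, if $\mathbf w$ is nowhere-vanishing, $w[0]=\dots=w[W_0-1]$, and $CL\le W_0\le W\le N/2$.*

*Proof.* Take $C=2C_0$. For $\ell\ge C_0L$, the number $d=L\lfloor\ell/(C_0L)\rfloor$ lies in $[\ell/(2C_0),\ell/C_0]$. Theorem 3.1 then has failure probability at most $\exp(-c_0\ell/(4C_0^2))$. By Lemma 4.1, one successful pair is enough.

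In case 1, take $\ell=W$. Two full sections whose indices differ by $d/L$ form a shifted pair. Since $L+W+d\le2W$, every run of $2W$ samples contains such a pair. There are at least $N/(4W)$ disjoint runs, and their samples are independent. All these pairs fail with probability at most $\exp(-c_0N/(16C_0^2))$.

In case 2, take $m=\lfloor(W_0-1)/L\rfloor$ and $\ell=mL+1\ge W_0/2$. Sections $m-d/L$ and $m$ consist of the first $\ell-d$ and the first $\ell$ samples, all with the same weight. Up to scaling and translation, they form a nested pair. □

For $W=\lfloor N/2\rfloor$ and $L=\lfloor W/C\rfloor$, the number of sections stays bounded as $N\to\infty$. Case 2 covers, for example, a Hann window clipped from below at a fixed positive level. The required ratio $W/L$ then depends on that level.

The next lemma is the lifted form of sequential extrapolation [3], which also underlies [2, Theorem IV.1].

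**Lemma 4.1.** *Let $\mathbf x,\mathbf w$ be nowhere-vanishing and let $\mathbf X$ be feasible.*

1. *Suppose $v[n]=x[n]r$ on the first $T\ge1$, or the last $T\ge1$, samples of a section $u$ of length $\ell$, where $\|r\|=1$. Write $U=(u+\gamma)r+H$ with $H\perp r$. Then*
$$2\operatorname{Re}(\gamma\bar u)+|\gamma|^2+\|H\|^2=0,\tag{9}$$
*and both the first $T$ and the last $T$ coefficients of $\gamma$ vanish. If $\gamma=0$, and in particular if $2T\ge\ell$, then $\mathbf X$ is exact on the section.*
2. *If $W\ge2L$ and $\mathbf X$ is exact on a section with at least $L$ samples, then $\mathbf X=\mathbf x\mathbf x^*$.*

*Proof.* Equation (9) is the constraint $\Delta(U)=0$. After translation and, if necessary, time reversal, the section is $[0,\ell)$ and $\gamma,H$ are supported on $[T,\ell)$. Then $u\bar\gamma$, $|\gamma|^2$ and $\|H\|^2$ have only frequencies below $\ell-T$. By (9), so does $\gamma\bar u$. If $\gamma\neq0$, its highest frequency equals that of $\gamma\bar u$, because the first coefficient of $u$ is nonzero. So the last $T$ coefficients of $\gamma$ vanish. If $\gamma=0$, then (9) gives $H=0$.

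For part 2, adjacent sections are either nested or share $W-L\ge L$ samples, and each has at most $L$ samples outside the other. By part 1, exactness passes from any section with at least $L$ samples to its neighbors, with the same $r$. Every section other than the first and the last has at least $L$ samples, so exactness reaches the whole signal. □

## 5. RECOVERY AT AND BELOW HALF OVERLAP

In this section the window is rectangular. We first reach the conjectured ratio by adding a few constraints to (R).

Assume $L\ge2$. If $W>2L$, take sections 1 and 2. If $W=2L$ and $L$ divides $N$, take the last two sections and reverse time. In either case the sections are $s$ and $s+b$, where $s$ occupies $[0,\ell_0)$, $b$ occupies $[\ell_0,\ell_0+L)$, and $\ell_0\ge L-1$.

**Algorithm 1** (augmented relaxation)

- Compute the constant term $\mu$ and the positive-frequency part $D$ of $|s+b|^2-|s|^2$.
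- Solve for the polynomial $q$, with frequencies in $[1,L-1]$, for which
$$2\operatorname{Re}\big(q(\bar D+|s|^2)\big)-|D|^2+\mu|s|^2\tag{10}$$
has degree at most $L-2$. This is a real-linear system.
- Solve (R) with the additional requirement that $\|B\|^2$ have positive-frequency part $q$. These are $L-1$ linear constraints on $\mathbf X$.

**Theorem 5.1.** *Let $\mathbf w$ be rectangular, $L\ge2$ and $W\le N/2$. Suppose that $W>2L$, or that $W=2L$ and $L$ divides $N$. For almost every real or complex $\mathbf x$, the linear system in Algorithm 1 has a unique solution, and $\mathbf x\mathbf x^*$ is the only feasible point of the augmented program.*

*Proof.* Let $q_0$ be the positive-frequency part of $|b|^2$. Since $b\bar s$ has only positive frequencies,

$$b\bar s=D-q_0,\qquad|b|^2=\mu+2\operatorname{Re}q_0.$$

Substituting these into $|b\bar s|^2=|b|^2|s|^2$ shows that (10) equals $|q_0|^2$ at $q=q_0$. This has degree at most $L-2$, so $q_0$ solves the system.

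The entries of the system matrix are polynomials in the real and imaginary parts of $\mathbf x$. To obtain full column rank almost everywhere, it therefore suffices to check one real signal. Take $s=1$ and $b=2z^{\ell_0+L-1}$, with $z=e^{j\omega}$. Since $\ell_0\ge L-1$, the homogeneous system reads

$$2\bar q\,z^{\ell_0+L-1}+q[L-1]\,z^{L-1}=0.$$

Comparing coefficient norms gives $2\|q\|\le\|q\|$, so $q=0$.

Thus, for almost every signal, the added constraints hold at $\mathbf x\mathbf x^*$ and make $\Delta(B)$ constant. The original constraints give $\Delta(S)=0$ and $2\operatorname{Re}\Delta(B,S)+\Delta(B)=0$. As $\Delta(B,S)$ has only positive frequencies, both it and $\Delta(B)$ vanish. Lemmas 3.3 and 4.1 complete the proof. □

This includes the six-section case $L=N/4$, $W=N/2$ of [1]. Next we take the known samples assumed in [2] and go below half overlap.

**Theorem 5.2.** *For each $\rho>8/5$ there are $C_\rho,c_\rho>0$ with the following property. Let $\mathbf x$ be Gaussian, $\mathbf w$ rectangular and $\rho L\le W\le N/2$. Add to (R) the constraints $X[n,n']=x[n]\overline{x[n']}$ for $0\le n,n'\le\lfloor L/2\rfloor$. Then $\mathbf x\mathbf x^*$ is the only feasible point with probability at least $1-C_\rho Me^{-c_\rho W}$.*

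*Proof.* Lemma 4.1 gives exactness on section 1, which is $[0,L]$, and settles the case $W\ge2L$. So assume $W<2L$ and put $T=W-L$.

Each later section is contained in its predecessor or shares its first $T$ samples with it. Let $u$ be the first section on which $\mathbf X$ is not exact, and let $\ell$ be its length. By Lemma 4.1, $h=\ell-2T$ is positive, and some nonzero $\gamma$ supported on the middle $h$ positions satisfies

$$\operatorname{Re}(\gamma\bar u)\le0\quad\text{for all }\omega.\tag{11}$$

Here $\ell>3W/4$ and $h/\ell\le2/\rho-1<1/4$. For a real signal, we may replace the coefficients of $\gamma$ by their real parts. This preserves (11), by averaging over $\pm\omega$. The result is nonzero, because (9) gives $\operatorname{Re}(\gamma\bar u)$ a strictly negative mean.

We bound the probability that such a $\gamma$ exists for a fixed section by Wendel's theorem [16], a tool also used for PhaseMax [17]. It concerns $\nu$ independent, symmetrically distributed linear functionals on $\mathbb R^p$, any $p$ of which are almost surely linearly independent. The probability that they are all nonpositive at some nonzero vector is

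$$2^{1-\nu}\sum_{i=0}^{p-1}\binom{\nu-1}{i}.\tag{12}$$

Evaluate (11) at $\omega_k=2\pi k/\ell$. For complex signals, use all $\nu=\ell$ points, with $p=2h$. For real signals, use the $\nu=\lfloor(\ell-1)/2\rfloor$ points in $(0,\pi)$, with $p=h$. In both cases the values $u(\omega_k)$ are independent circular Gaussians.

For linear independence, it suffices to exhibit values $u(\omega_k)$ that make any $p$ given functionals independent. Let $\theta$ be the midpoint of the middle $h$ positions, and write $e^{-j\theta\omega}\gamma=\gamma_1+j\gamma_2$ with $\gamma_1,\gamma_2$ real-valued. Unless it vanishes identically, each $\gamma_i$ has fewer than $h$ zeros in a half-open interval of length $2\pi$.

Set $e^{-j\theta\omega_k}u(\omega_k)$ equal to 1 at $\lceil p/2\rceil$ of the points and to $j$ at the rest. The functionals become evaluations of $\gamma_1$ and $\gamma_2$. If they all vanish, each $\gamma_i$ has at least $h$ zeros; in the real case this uses that $\gamma_1$ is even and $\gamma_2$ is odd. Hence $\gamma=0$, as required.

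Finally, $p/\nu\le4/\rho-2+O(1/W)$ and $4/\rho-2<1/2$. Hoeffding's inequality bounds (12) by $C_\rho e^{-c_\rho W}$. A union bound over the sections finishes the proof. □

## 6. FUTURE WORK

The smallest constant in Theorem 4.1 remains to be found. In particular, we have not decided whether the unmodified program succeeds with six sections as $N\to\infty$. Theorem 5.2 gives reason to doubt that the critical ratio in this regime is exactly 2.

Smooth windows without a flat initial segment need a further idea, since the difference of two sections then involves all their samples. Stability under noise is also not addressed here.

## 7. REFERENCES

[1] K. Jaganathan, Y. C. Eldar and B. Hassibi, "Recovering signals from the short-time Fourier transform magnitude," Proc. IEEE ICASSP, 2015.

[2] K. Jaganathan, Y. C. Eldar and B. Hassibi, "STFT phase retrieval: Uniqueness guarantees and recovery algorithms," IEEE J. Sel. Topics Signal Process. 10 (2016), 770–781.

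[3] S. H. Nawab, T. F. Quatieri and J. S. Lim, "Signal reconstruction from short-time Fourier transform magnitude," IEEE Trans. Acoust. Speech Signal Process. 31 (1983), 986–998.

[4] J. M. Rodenburg, "Ptychography and related diffractive imaging methods," Adv. Imaging Electron Phys. 150 (2008), 87–184.

[5] D. L. Sun and J. O. Smith, "Estimating a signal from a magnitude spectrogram via convex optimization," arXiv:1209.2076.

[6] E. J. Candès, T. Strohmer and V. Voroninski, "PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming," arXiv:1109.4499.

[7] T. Bendory, Y. C. Eldar and N. Boumal, "Non-convex phase retrieval from STFT measurements," arXiv:1607.08218.

[8] M. Perlmutter, S. Merhi, A. Viswanathan and M. Iwen, "Inverting spectrogram measurements via aliased Wigner distribution deconvolution and angular synchronization," arXiv:1907.10773.

[9] D. Gross, F. Krahmer and R. Kueng, "Improved recovery guarantees for phase retrieval from coded diffraction patterns," arXiv:1402.6286.

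[10] K. Jaganathan, Y. C. Eldar and B. Hassibi, "Phase retrieval with masks using convex optimization," Proc. IEEE ISIT, 2015, 1655–1659.

[11] K. Jaganathan and B. Hassibi, "Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation," arXiv:1610.02620.

[12] O. Raz, N. Dudovich and B. Nadler, "Vectorial phase retrieval of 1-D signals," IEEE Trans. Signal Process. 61 (2013), 1632–1643.

[13] B. Leshem, O. Raz, A. Jaffe and B. Nadler, "The discrete sign problem: Uniqueness, recovery algorithms and phase retrieval applications," arXiv:1604.06933.

[14] A. N. Kolmogorov and Yu. A. Rozanov, "On strong mixing conditions for stationary Gaussian processes," Theory Probab. Appl. 5 (1960), 204–208.

[15] C. Borell, "The Brunn–Minkowski inequality in Gauss space," Invent. Math. 30 (1975), 207–216.

[16] J. G. Wendel, "A problem in geometric probability," Math. Scand. 11 (1962), 109–111.

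[17] T. Goldstein and C. Studer, "PhaseMax: Convex phase retrieval via basis pursuit," IEEE Trans. Inf. Theory 64 (2018), 2675–2689.
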